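\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Optimal high-frequency suppression of excitability in the FitzHugh-Nagumo neuron model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, over all waveforms, the least charge and the least amplitude with which a zero-mean periodic signal can suppress the excitability of the noiseless FitzHugh-Nagumo model for every constant bias. The formulas are asymptotically exact as the period $P$ becomes short compared with the recovery time. They hold uniformly in the time-scale ratio $0<\varepsilon\le1/2$, and so include the range $P\gtrsim\varepsilon$ in which averaging fails. In this limit, alternating pulses minimize the charge and a square wave minimizes the amplitude. The known charge threshold for a fast sinusoid can be reduced by an explicit factor, which goes from $1/\sqrt2$ to $\sqrt{3/8}$ as $P/\varepsilon$ grows, and no further. The lower bounds come with explicit error terms at every period.
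\end{abstract}

\maketitle

A rapidly alternating current can silence an excitable cell without delivering any net charge. This effect is used to block nerve conduction, where the cost of the block is known to depend on the waveform \cite{pena20}. The simplest setting in which it can be analyzed is the FitzHugh-Nagumo (FHN) model \cite{fit61}.

Cubero, Baltan\'as and Casado-Pascual \cite{cub06} found that a high-frequency (HF) sinusoid removes the excitability of this model once the ratio of its amplitude to its frequency exceeds a threshold. Their calculation is made in the limit of infinite frequency, where the signal can be averaged out. The same limit has since been applied to pulse propagation \cite{rat12}, to networks \cite{wei13} and to other neuron models \cite{pyr16}, and it has been justified with error estimates \cite{cer24}. These works take the waveform as given. They leave open how much a different signal could lower the threshold, in particular one that is fast compared with the firing but not compared with the membrane.

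Here we answer this question for the noiseless system
\begin{equation}
\varepsilon\dot v=f(v)-w+S_0+\Gamma(t),\qquad \dot w=\gamma v-w+b,\qquad f(v)=v-v^3 .
\label{eq:fhn}
\end{equation}
Throughout, $\gamma>1$, $0<\varepsilon\le1/2$, the bias $S_0$ is constant, and $\Gamma$ has period $P$ and zero mean. We write $\Gamma=\varepsilon\dot q$, with $q$ periodic, bounded and measurable. Jumps of $q$ represent instantaneous pulses, and Eq.~(\ref{eq:fhn}) is understood as an equation for the continuous variables $u=v-q$ and $w$. The size of the signal is measured by its \emph{ratio} and its \emph{amplitude},
\begin{equation}
\rho=\tfrac12(\sup q-\inf q),\qquad B=\sup|\Gamma| .
\end{equation}
We center $q$ so that $|q|\le\rho$. Thus $2\varepsilon\rho$ is the largest net charge delivered in any time interval. For a sinusoid, $\rho$ is the parameter of Ref.~\cite{cub06}, and the threshold obtained there is $\rho_c=\sqrt{2\mu/3}$, with $\mu=1-\varepsilon$.

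The criterion behind $\rho_c$ is that the rest state be linearly stable for every $S_0$. At finite frequency the rest state becomes a $P$-periodic solution. We say that $\Gamma$ \emph{suppresses excitability} if, for every $S_0$, there is a $P$-periodic solution which has both Floquet multipliers inside the unit circle and attracts all solutions. Let $\rho_{\min}$ and $B_{\min}$ be the infima of $\rho$ and $B$ over all $P$-periodic signals with this property.

To state the results, define the decreasing functions $R(\kappa)>1/2$ and $A(\kappa)>f_0\equiv2/(3\sqrt3)$ by
\begin{equation}
R(\kappa)=\frac1{\sqrt{3+\tanh^2(\kappa/6)}},\qquad
\kappa=2\int_{-1}^{1}\frac{dv}{A(\kappa)+v-v^3},
\label{eq:RA}
\end{equation}
and put
\begin{equation}
\kappa=\mu P/\varepsilon,\qquad \rho_*=\mu^{1/2}R(\kappa),\qquad B_*=\mu^{3/2}A(\kappa).
\end{equation}

\medskip\noindent\emph{Theorem 1. Suppose that a $P$-periodic signal of any waveform satisfies one of the inequalities}
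\begin{align}
\rho&<\rho_*-\frac P6\Big(1+\frac{\gamma P}{6\varepsilon}\Big),\label{eq:a}\\
\rho&<\frac{\sqrt\mu}2-\frac{(1+2\gamma)P}6,\label{eq:b}\\
B&<\Big(1-\frac P3\Big)B_*-\frac{\gamma P}6 .\label{eq:c}
\end{align}
\emph{Then, for some $S_0$, Eq.~(\ref{eq:fhn}) has a $P$-periodic solution with a Floquet multiplier outside the unit circle.}

\medskip\noindent\emph{Theorem 2. Given $\gamma>1$, $\eta>0$ and $\kappa_1>0$, there is $P_0>0$ with the following property. If $0<\varepsilon\le1/2$, $P\le P_0$ and $\kappa\le\kappa_1$, then each of the signals}
\begin{align}
\Gamma(t)&=2\varepsilon\rho\sum_k(-1)^k\delta(t-kP/2), & \rho&=(1+\eta)\rho_*,\label{eq:pulses}\\
\Gamma(t)&=B\,\mathrm{sgn}\sin(2\pi t/P), & B&=(1+\eta)B_*,\label{eq:square}
\end{align}
\emph{suppresses excitability.}
\medskip

The two theorems imply that, for fixed $\gamma$,
\begin{equation}
\frac{\rho_{\min}}{\rho_*}\to1\quad\text{and}\quad\frac{B_{\min}}{B_*}\to1
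\qquad\text{as }P\to0,\text{ uniformly in }0<\varepsilon\le\tfrac12 .
\label{eq:main}
\end{equation}
Indeed, use (\ref{eq:a}) when $\kappa\le3\ln(1/P)$. Otherwise $R(\kappa)-1/2=O(e^{-\kappa/3})=O(P)$, and we use (\ref{eq:b}). This gives $\rho_{\min}\ge\rho_*-O(P\ln(1/P))$, while (\ref{eq:c}) gives $B_{\min}\ge[1-O(P)]B_*$. The upper bounds for $\kappa\le\kappa_1$ are Theorem 2. If $\kappa>\kappa_1$, divide the period by an integer so as to bring $\kappa$ into $[\kappa_1/2,\kappa_1]$. The signal is still $P$-periodic, and for large $\kappa_1$ the extra cost is arbitrarily small, because $R$ and $A$ have positive limits at infinity.

\medskip
Let us first freeze the recovery variable and consider the scalar equation
\begin{equation}
u'=f(u+q(\tau))+h ,
\label{eq:scalar}
\end{equation}
where $q$ has period $\kappa$ and $h$ is constant. For this equation $R$ and $A$ will be exact thresholds. A \emph{response} is a function $v=u+q$ with $u$ a $\kappa$-periodic solution. Its multiplier is $\exp(\kappa\langle1-3v^2\rangle)$, where brackets denote the mean over a period. We call it \emph{stable} if $\langle v^2\rangle>1/3$ and \emph{unstable} if $\langle v^2\rangle<1/3$. Let $U(q)$ be the set of $h$ for which an unstable response exists.

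Responses correspond to the zeros of the displacement $\Delta_h(x)=u(\kappa)-x$, where $u(0)=x$. This function increases strictly with $h$. It is positive for large negative $x$ and negative for large positive $x$. Also, $u'>0$ on any given half-line $u\le M$ once $h$ is large. Hence the responses tend uniformly to $+\infty$ as $h\to+\infty$, and likewise to $-\infty$ as $h\to-\infty$. We need four further facts.

(i) \emph{Of three distinct responses with the same $h$, the middle one is unstable.} Put $f[x,y]=1-x^2-xy-y^2$, so that $f(x)-f(y)=(x-y)f[x,y]$ and
\begin{align}
f[x,y]+f[y,z]-f[x,z]&=f'(y)-(y-x)(z-y),\label{eq:id3}\\
2f[x,y]&=f'(x)+f'(y)+(x-y)^2 .\label{eq:id2}
\end{align}
The difference $d=v_2-v_1$ of responses at $h_2$ and $h_1$ obeys
\begin{equation}
d'=f[v_1,v_2]\,d+h_2-h_1 .
\label{eq:diff}
\end{equation}
Thus $\langle f[v_i,v_j]\rangle=0$ for distinct responses with the same $h$. If $v_1<v_2<v_3$, Eq.~(\ref{eq:id3}) gives $\langle f'(v_2)\rangle>0$.

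(ii) \emph{Each $h$ has at most one unstable response, and $U(q)$ is an interval.} If $v_1$ and $v_2$ are unstable, then $\langle f[v_1,v_2]\rangle>0$ by (\ref{eq:id2}). The linear equation (\ref{eq:diff}) then has a single periodic solution, which vanishes if $h_1=h_2$ and is negative if $h_1<h_2$. For $h_1<h<h_2$ we therefore have $u_2(0)<u_1(0)$ and $\Delta_h(u_2(0))<0<\Delta_h(u_1(0))$. So $\Delta_h$ has three zeros, and (i) applies.

(iii) \emph{If $U(q)$ is empty, the response is unique for every $h$, and it is continuous and increasing in $h$.} By (i), no $\Delta_h$ has three zeros. If $\Delta_h$ had two and were positive (negative) between them, slightly lowering (raising) $h$ would produce three. So there is one zero, at which $\Delta_h$ changes sign. Continuity and monotonicity follow.

(iv) \emph{Let $q(\tau+\kappa/2)=-q(\tau)$. At $h=0$ there is exactly one response $v_s$ with this symmetry. If it is stable, then all responses are stable, for all $h$.} The first assertion holds because $u(0)+u(\kappa/2)$ increases from $-\infty$ to $\infty$ with $u(0)$. Any response $v$ at $h$ has a mirror image $\tilde v(\tau)=-v(\tau+\kappa/2)$ at $-h$. A second response at $h=0$ and its image would enclose $v_s$, contradicting (i). Hence $\Delta_0\ge0$ up to its only zero, and every response at $h>0$ satisfies $v>v_s>\tilde v$. Equations (\ref{eq:diff}) and (\ref{eq:id2}) then give
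\[
0=\langle f[v,\tilde v]\rangle+2h\langle(v-\tilde v)^{-1}\rangle>\langle f'(v)\rangle .
\]
The case $h<0$ follows by reflection.

\medskip
Fact (iv) yields the thresholds of the two special waveforms. Let $q=\pm\rho$ on alternate half periods. During the first half, $v_s$ solves $v'=f(v)$ between two values whose sum is $2\rho$. It is therefore positive there and increases strictly with $\rho$, and so does $\langle v_s^2\rangle$. Now, if $0<\alpha<\rho$ and $3\rho^2+\alpha^2=1$, then $\rho+\alpha<1$ and
\begin{equation}
f(\rho-\alpha)=f(\rho+\alpha),\qquad
\int_{\rho-\alpha}^{\rho+\alpha}\frac{dv}{f(v)}=3\,\mathrm{artanh}\frac\alpha\rho .
\label{eq:arc}
\end{equation}
The integral follows from $2/f=3/v-f'/f$. Taking $\rho=R(\kappa)$ and $\alpha=\rho\tanh(\kappa/6)$, we see that $v_s$ runs from $\rho-\alpha$ to $\rho+\alpha$. Its multiplier is $[f(\rho+\alpha)/f(\rho-\alpha)]^2=1$. Consequently, \emph{for alternating pulses with $\rho>R(\kappa)$ all responses are stable}.

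Next let $q'=\pm B$ on alternate half periods, with $B>A(\kappa)$. Since $B+f>0$ on $(-\infty,1]$, the symmetric response rises during the first half from some $-a<0$ to $a$, and $\kappa=2\int_{-a}^adv/(B+f)$. Comparison with (\ref{eq:RA}) shows that $a>1$. The multiplier is $[B+f(a)]^2/[B-f(a)]^2<1$. Thus, \emph{for a square wave with $B>A(\kappa)$ all responses are stable}.

\medskip
Let us now show that no waveform does better. The amplitude is the simpler case: \emph{if $\sup|q'|<A(\kappa)$, then $U(q)$ is not empty.} Suppose otherwise, and take $B\ge\sup|q'|$ with $f_0<B<A(\kappa)$. By (iii) we can choose $h$ so that the range of the response is a symmetric interval $[-a,a]$. Here $3a^2\ge3\langle v^2\rangle\ge1$. Every level in $(-a,a)$ is crossed in both directions, so the speed limits $B\pm(f+h)$ are positive there. For any even $\psi$ that is nonnegative on $[-a,a]$,
\begin{equation}
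\int_0^\kappa\psi(v)\,d\tau\ge\int_{-a}^a\psi\Big[\frac1{B+f+h}+\frac1{B+f-h}\Big]dv\ge2\int_{-a}^a\frac{\psi\,dv}{B+f},
\label{eq:speed}
\end{equation}
where $v$ was replaced by $-v$ in the downward crossing. If $a\ge1$, take $\psi=1$. If $a<1$, take $\psi=3(a^2-v^2)=3a^2-1+f'(v)$. The left side of (\ref{eq:speed}) is then at most $(3a^2-1)\kappa$, so $3a^2>1$. The right side decreases when the integral is extended to $[-1,1]$, where the term $f'$ integrates to zero. In both cases $\kappa\ge2\int_{-1}^1dv/(B+f)$, which contradicts $B<A(\kappa)$.

\medskip
The central step is the corresponding statement for the ratio: \emph{if $\sup|q|<R(\kappa)$, then $U(q)$ is not empty.} Now $v$ may jump, so it has no speed limit. We shall instead bound $3v^2$ in terms of the motion of $u$, at a value of $h$ adapted to the waveform.

Suppose that $U(q)$ is empty, and take $\rho\ge\sup|q|$ with $1/2<\rho<R(\kappa)<1/\sqrt3$. Let $I_h$ be the range of the unique periodic solution $u$. Define
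\[
\alpha=\sqrt{1-3\rho^2},\qquad r=\sqrt{(1-\rho^2)/3},\qquad \nu=r^2-\alpha^2,\qquad h_0=r\nu .
\]
Then $0<\alpha<r<1/2<\rho<3r$ and $0<h_0<1/9$. The velocities at the two extreme values of $q$ are
\[
F_\pm(u)=f(u\pm\rho)+h=u(\alpha^2-u^2)+h\pm3\rho(r^2-u^2).
\]
By concavity, $f\ge3\rho\nu>h_0$ on $[\rho-\alpha,\rho+\alpha]$. Therefore
\begin{equation}
F_-(u)<0<F_+(u)\qquad(|u|\le\alpha,\ |h|\le h_0).
\label{eq:signs}
\end{equation}
Moreover, $f(r+q)+h_0=(\rho^2-q^2)(3r+q)\ge0$, so $[r,\infty)$ is forward invariant at $h=h_0$. Together with the reflected statement, this gives
\begin{equation}
I_{h_0}\subset[r,\infty),\qquad I_{-h_0}\subset(-\infty,-r].
\label{eq:ends}
\end{equation}

From now on $|h|<h_0$. Given $h$ and a constant $E$, call a number $p$ \emph{admissible at $u$} if
\begin{equation}
G_p(v)\equiv E-3v^2-p\,[f(v)+h]\ge0\qquad\text{whenever }|v-u|\le\rho .
\end{equation}
Along a solution this implies $E-3v^2\ge pu'$. For $|u|<r$ set
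\begin{equation}
p_0(u)=\frac{-2u}{r^2-u^2},\qquad
m_h(u)=3\rho^2-2\nu+u^2+\frac{h_0-h}{r-u}+\frac{h_0+h}{r+u}.
\end{equation}
Expanding in powers of $q=v-u$, one verifies the identity
\begin{equation}
m_h(u)-3v^2-p_0(u)[f(v)+h]=(\rho^2-q^2)\,\frac{3r^2+3u^2+2uq}{r^2-u^2}.
\label{eq:key}
\end{equation}
The right side is nonnegative for $|q|\le\rho$. So $p_0(u)$ is admissible wherever $m_h(u)\le E$. The function $m_h$ is strictly convex and diverges at $\pm r$. Its minimizer $u_h^*$ lies in $(-r/2,r/2)$, because $\pm m_h'(\pm r/2)\ge r-8\nu/(9r)>0$. We also note that
\begin{equation}
m_h(0)=3\rho^2<1,\qquad m_h(\pm\alpha)=1+2\alpha^2\mp2\alpha h/\nu<2 .
\label{eq:mvalues}
\end{equation}
Let $\beta$ be the largest root of $f(\beta)=|h|$. Since $|h|<1/9$, we have $2<3\beta^2\le3$.

We claim that $h$ and $E\le3\beta^2$ can be chosen so that
\begin{equation}
J\equiv I_h\cap[-\alpha,\alpha]=\{u:\ |u|\le\alpha,\ m_h(u)\le E\},
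\label{eq:J}
\end{equation}
and so that some bounded, piecewise continuous function $\tilde p(u)$ is admissible at each point of $I_h\setminus J$. There are two cases.

Assume first that no $I_h$ with $|h|<h_0$ contains $[-\alpha,\alpha]$. The function
\[
\sigma_h(u)=\mathrm{sgn}(u-u_h^*)\arctan[m_h(u)-m_h(u_h^*)],
\]
extended by $\pm\pi/2$ for $\pm u\ge r$, is continuous in $(h,u)$. By (\ref{eq:ends}) and (iii), the sum of its values at the two ends of $I_h$ is positive for $h$ near $h_0$ and negative for $h$ near $-h_0$. Choose $h$ at which the sum vanishes. The two values are not $\pm\pi/2$, since $I_h$ does not contain $[-\alpha,\alpha]$. Hence $I_h=\{m_h\le E\}$ for some $E$, and $E<2$ by (\ref{eq:mvalues}). We may take $\tilde p=p_0$.

Assume instead that some such $I_h$ contains $[-\alpha,\alpha]$. After reversing the signs of $u$, $q$ and $h$ if necessary, $h\ge0$. Lower $h$ until either $h=0$ or $\max I_h=\alpha$; the inclusion persists by (iii). Take $E=3\beta^2$. Then (\ref{eq:J}) holds by (\ref{eq:mvalues}) and convexity. For $\bar p=-6\beta/(3\beta^2-1)$ we have
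\[
G_{\bar p}(v)=|\bar p|\,(v+\beta)^2\Big(\frac{1+\beta^2}{2\beta}-v\Big)\ge0\qquad(v\le1).
\]
Thus $\bar p$ is admissible at all $u\le\alpha$. If $I_h$ extends beyond $\alpha$, then $h=0$, and $-\bar p$ is admissible there by symmetry. This proves the claim.

On $[-\alpha,\alpha]$ we use two different values of $p$, one for each direction of motion:
\begin{equation}
p_\pm(u)=\frac{E-3(u\pm\rho)^2}{F_\pm(u)}=p_0(u)+\frac{E-m_h(u)}{F_\pm(u)} .
\label{eq:ppm}
\end{equation}
The second form comes from (\ref{eq:key}). By (\ref{eq:signs}), $p_+-p_-$ has the sign of $E-m_h$, and $p_-\le p_0\le p_+$ on $J$.

Let us check that $p_+$ is admissible at $u\in J$; the proof for $p_-$ is its mirror image. Put $V=u+\rho$. Then $V>0$ and $f(V)>|h|$, so $V<\beta$. For every $p$,
\[
G_p(v)-G_p(V)=(V-v)Q_p(v),\qquad Q_p(v)=3(V+v)+p\,f[v,V].
\]
Since $G_{p_+}(V)=0$, we need $Q_{p_+}\ge0$ on $[u-\rho,V]$. If $p_+<0$, then $p_0\le p_+<0$ and $u>0$. In this case $Q_0\ge6u>0$, while $Q_{p_0}\ge0$ by (\ref{eq:key}), and the result follows because $Q_p$ is affine in $p$. If $p_+\ge0$, then $Q_{p_+}$ is concave in $v$, and only the endpoints need checking. At the left one, $G_{p_+}(u-\rho)=(p_--p_+)F_-\ge0$. At the right one, $Q_{p_+}(V)=6V-p_+(3V^2-1)$ is positive if $3V^2\le1$. Otherwise, the bound $p_+\le3(\beta^2-V^2)/[f(V)-f(\beta)]$ gives
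\[
Q_{p_+}(V)\ge\frac{3(\beta-V)(1+2V\beta+V^2)}{V^2+V\beta+\beta^2-1}>0 .
\]

We can now integrate along the periodic solution. Use $p_+$ when $u\in J$ and $u'\ge0$, use $p_-$ when $u\in J$ and $u'<0$, and use $\tilde p$ outside $J$. Then
\[
E-3v^2\ge g(u)u'+\tfrac12\mathbf 1_J(u)\,(p_+-p_-)\,|u'|,
\]
where $g=(p_++p_-)/2$ on $J$ and $g=\tilde p$ elsewhere. The term $g(u)u'$ integrates to zero over a period, and $u$ traverses $J$ at least twice. Since $3\langle v^2\rangle\ge1$,
\begin{equation}
(E-1)\kappa\ge\int_J(p_+-p_-)\,du\ge\int_{-\alpha}^{\alpha}(p_+-p_-)\,du .
\label{eq:area}
\end{equation}
The middle integral is nonnegative, so $E\ge1$. It is then strictly positive, because $m_h(0)<1$, and hence $E>1$. In the last integral write $E-3v^2=E-1+f'(v)$. The terms containing $f'$ vanish by (\ref{eq:arc}). Dividing by $E-1$, we obtain
\begin{equation}
\kappa\ge\int_{\rho-\alpha}^{\rho+\alpha}\Big[\frac1{f+h}+\frac1{f-h}\Big]dv
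\ge2\int_{\rho-\alpha}^{\rho+\alpha}\frac{dv}f=6\,\mathrm{artanh}\frac\alpha\rho .
\end{equation}
As $\alpha^2/\rho^2=\rho^{-2}-3$, this says that $\rho\ge R(\kappa)$, which is the desired contradiction.

\medskip
In order to prove Theorem 1, we restore the recovery variable by a fixed-point argument. For a $P$-periodic function $z$, write $\|z\|=\langle z^2\rangle^{1/2}$ and $\tilde z=z-\langle z\rangle$. Let $W_z$ be the periodic solution of $\dot W=\gamma\tilde z-W$, which has zero mean. Consider
\begin{equation}
\varepsilon\dot v=\mu v-v^3+h+\Gamma+\varepsilon\tilde z-W_z .
\label{eq:aux}
\end{equation}
Measuring $v$ in units of $\sqrt\mu$ and setting $\tau=\mu t/\varepsilon$ turns this into Eq.~(\ref{eq:scalar}) with period $\kappa$. Ratios are thereby divided by $\mu^{1/2}$ and amplitudes by $\mu^{3/2}$.

Let $\mathcal K$ be the set of $z\in L^2$ with $\|z\|^2\le\mu/3$. In case (\ref{eq:c}) we also require $\varepsilon\|\dot z\|\le B_*$. This set is closed and convex. Fourier series and the Cauchy-Schwarz inequality give
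\begin{equation}
\|W_z\|\le\frac{\gamma P}{2\pi}\|z\|,\qquad
\sup|W_z|\le\frac{\gamma P}{\sqrt{12}}\|z\|\le\frac{\gamma P\sqrt\mu}6,\qquad
\sup|\tilde z|\le\frac P{\sqrt{12}}\|\dot z\| .
\end{equation}
In addition, a zero-mean signal $e$ has ratio at most $P\|e\|/(4\varepsilon)$. We deduce that, for every $z\in\mathcal K$, Eq.~(\ref{eq:aux}) has an unstable response for some $h$.

In case (\ref{eq:a}), the total signal $\Gamma+\varepsilon\tilde z-W_z$ has ratio less than $\rho_*$. In case (\ref{eq:c}), it has amplitude less than $B_*$. The two scalar bounds therefore apply. In case (\ref{eq:b}), the signal $\Gamma+\varepsilon\tilde z$ has ratio at most $\rho+P/6$. At $h=0$ the rescaled equation reads $u'=f(u+q)+e$, with
\[
|q|\le\tfrac12-x,\qquad x=\frac12-\frac{\rho+P/6}{\sqrt\mu},\qquad |e|\le\frac{\gamma P}{6\mu}<\frac{3x}4 .
\]
Since $f\ge3x/4$ on $[x,1-x]$, we have $\pm u'>0$ at $u=\pm1/2$. There are thus three responses, and (i) applies.

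By (ii), the values of $h$ for which (\ref{eq:aux}) has an unstable response form an interval $U_z$, and that response is unique. By the implicit function theorem, it persists and varies continuously under small changes of $(z,h)$. A partition of unity on $\mathcal K$ therefore provides a continuous choice $h(z)\in U_z$. The associated response defines a continuous map $z\mapsto v$.

This map sends $\mathcal K$ into itself. Indeed, instability means $\|v\|^2<\mu/3$, and in case (\ref{eq:c}) multiplying (\ref{eq:aux}) by $\dot v$ and averaging gives $\varepsilon\|\dot v\|\le B_*$. The total signals have uniformly bounded ratios. Hence $h(z)$ is bounded, since responses are large when $|h|$ is large, and so the responses are uniformly bounded. Equation (\ref{eq:aux}) then bounds $v-q$ in $H^1$, so that the image of the map is relatively compact in $L^2$.

Schauder's theorem yields a fixed point $v=z$. Together with $w=W_v+\gamma\langle v\rangle+b$, it solves (\ref{eq:fhn}) for $S_0=h+b+(\gamma-\varepsilon)\langle v\rangle$. By Liouville's formula, the product of its Floquet multipliers is $\exp[P(\mu-3\|v\|^2)/\varepsilon]>1$. This proves Theorem 1.

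The unstable solution just found is the only $P$-periodic one at that bias whenever
\begin{equation}
P<P_1\equiv\int_0^\infty\frac{\varepsilon\,dZ}{1+(1+\varepsilon)Z+\varepsilon\gamma Z^2}.
\end{equation}
To see this, note that the difference of two distinct periodic solutions satisfies
\begin{equation}
\varepsilon\dot x=k(t)x-y,\qquad\dot y=\gamma x-y,
\label{eq:var}
\end{equation}
with $k=f[v_1,v_2]\le1$. Averaging gives $\langle(\gamma-k)x\rangle=0$, so $x$ vanishes at some time $t_0$. The quotient $Z=-x/y$ obeys
\begin{equation}
\varepsilon\dot Z=kZ+1+\varepsilon Z(1+\gamma Z),\qquad Z(t_0)=0 .
\label{eq:ric}
\end{equation}
It stays positive and finite for $0<t-t_0<P_1$, contradicting $x(t_0+P)=0$.

\medskip
Let us turn to Theorem 2. Both signals have $q(t)=\rho\,\chi(t/P)$, where $\chi$ is a square or triangular wave of height one. For (\ref{eq:square}), $\rho=(1+\eta)\sqrt\mu\,\kappa A(\kappa)/4$, and $\kappa A(\kappa)\to4$ as $\kappa\to0$. In both cases, therefore, $\rho$ is bounded by some $\bar\rho$ for $\kappa\le\kappa_1$, and
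\begin{equation}
3\langle q^2\rangle/\mu\to(1+\eta)^2\qquad(\kappa\to0).
\label{eq:variance}
\end{equation}

Let $(v_0,w_0)$ be the equilibrium of (\ref{eq:fhn}) for $\Gamma=0$. Consider the rectangles $|u-v_0|\le L$, $|w-w_0|\le2\gamma L$, with $L\ge L_0\equiv\max\{2\bar\rho,5\sqrt{1+4\gamma}\}$. The flow points strictly inward on the horizontal sides, because $|v-v_0|\le3L/2$. It does so on the vertical sides too, because there $|v-v_0|\ge L/2$ and $f[v,v_0]\le1-(v-v_0)^2/4<-4\gamma$. Every solution thus enters the rectangle $\mathcal D$ with $L=L_0$ and remains in it.

The variational equation is (\ref{eq:var}) with $k=f'(v)$. We show that, for small $P$ and along all trajectories in $\mathcal D$,
\begin{equation}
|x(t)|+|y(t)|\le Ce^{-\lambda t}\,(|x(0)|+|y(0)|),
\label{eq:decay}
\end{equation}
where $C,\lambda>0$ depend only on $\gamma$, $\eta$ and $\kappa_1$. Since $\mathcal D$ is convex, an iterate of the period map is then a contraction of $\mathcal D$, and Theorem 2 follows.

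If $|v_0|\ge L_0+\bar\rho+1$, then $k\le-2$ in $\mathcal D$. The quantity $\varepsilon\gamma x^2+y^2$ decays at least as $e^{-2t}$, which bounds $y$, and the equation for $x$ then gives (\ref{eq:decay}). So we may assume that $v_0$ and $S_0-b$ are bounded. Arguing by contradiction, it suffices to prove (\ref{eq:decay}), with fixed constants, far along any sequence for which $P\to0$ and $\varepsilon$, $\kappa$, $\rho$ and $S_0-b$ converge. Denote the first two limits by $\varepsilon_\infty$ and $\kappa_\infty$.

Suppose that $\varepsilon_\infty>0$, so that $\kappa_\infty=0$. By (\ref{eq:variance}), the averaged system is
\[
\varepsilon_\infty\dot u=cu-u^3-w+S_0,\qquad\dot w=\gamma u-w+b,\qquad c=1-(1+\eta)^2(1-\varepsilon_\infty)<\varepsilon_\infty .
\]
It has bounded forward orbits, negative divergence and a single equilibrium, which is linearly stable. By the Poincar\'e-Bendixson theorem this equilibrium attracts all orbits. Hence, for some $T$, the derivative of the time-$T$ map has norm less than $1/4$ on a neighborhood of the limiting rectangle. Averaging on an interval of fixed length, applied to the system together with its variational equation, gives the bound $1/2$ for the forced system, whatever the initial phase. Iteration yields (\ref{eq:decay}).

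Suppose finally that $\varepsilon_\infty=0$, and use the time $s=t/\varepsilon$. On bounded intervals of $s$, the quantity $h=S_0-w$ becomes constant. If $\kappa_\infty>0$, the limiting equation is (\ref{eq:scalar}), with a waveform all of whose responses are stable. Every solution approaches a response, because the period map is increasing and orbits are bounded. Thus $\int_0^sf'(v)\,ds\to-\infty$. If $\kappa_\infty=0$, then $f'(v)$ averages to $c-3u^2\le c<0$, and the same conclusion holds for the averaged equation.

The initial value, the constant $h$ and the phase range over a compact set. So there is $\ell$ such that, for every limiting solution, the integral reaches $-2$ within a time $\ell$. Far along the sequence it reaches $-1$ within a time $\ell$ for the full system, from any starting point in $\mathcal D$ and any phase. Concatenating these intervals and using $k\le1$, we get
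\begin{equation}
\int_{s_1}^{s_2}k\,ds\le\ell+1-(s_2-s_1)/\ell\qquad(s_2\ge s_1).
\label{eq:fast}
\end{equation}

Let $Z\ge0$ now solve (\ref{eq:ric}) with this $k$ and $t_0=0$. By (\ref{eq:fast}), $Z\le2\ell e^{\ell+1}$ as long as $\varepsilon Z(1+\gamma Z)\le1$. For small $\varepsilon$ this bound therefore holds forever. The standard substitution $X=x+Zy$ \cite{cha72} gives the triangular system
\[
\frac{dX}{ds}=(k+\varepsilon\gamma Z)X,\qquad\frac{dy}{ds}=\varepsilon\gamma X-\varepsilon(1+\gamma Z)y .
\]
For small $\varepsilon$, $X$ decays at least as $e^{-s/2\ell}$, and then $y$ decays at least as $e^{-\varepsilon s}$, with uniform constants. This is (\ref{eq:decay}) with $\lambda=1$, and Theorem 2 is proved.

Notice that $C$ does not grow as $\varepsilon\to0$. Within $\mathcal D$ the effect of a perturbation is thus at most proportional to its size, so the sharp separatrix of the excitable system has disappeared. Notice also that the pulses need not be instantaneous. The proof uses only the half-period antisymmetry of $\chi$ and the strict inequality $\langle v_s^2\rangle>1/3$ for $0\le\kappa\le\kappa_1$, with $v_s=q$ at $\kappa=0$. Both survive a sufficiently slight smoothing of $\chi$.

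\medskip
Let us compare these results with earlier work. For $\kappa\to0$ we have $\rho_*=\rho_c/\sqrt2$, and $B_*$ is $\sqrt6/\pi$ times the amplitude of the critical sinusoid. These two endpoint values could be anticipated from the averaging of Ref.~\cite{cub06}, in which the threshold depends only on the variance of $q$. Averaging gives neither the dependence on $\kappa$ nor the limits $R\to1/2$ and $A\to f_0$. In particular, for small $\varepsilon$, pulses with $P$ of order $\varepsilon$ need less charge than any waveform does in the averaging limit.

A sinusoid cannot obtain this gain in Eq.~(\ref{eq:scalar}). Its symmetric response has zero mean and satisfies $\langle v'^2\rangle=\langle q'v'\rangle$. Wirtinger's inequality then gives $\langle v^2\rangle\le\rho^2/2$, so the response is unstable for $\rho<\sqrt{2/3}$ at every frequency.

For the values used in Ref.~\cite{cub06}, namely $\varepsilon=0.02$, $\gamma=4$ and $P=2\pi/1200$, the averaged sinusoidal threshold is $\rho_c\approx0.808$, or $B\approx19.4$. Theorem 1 excludes every waveform of that period with $\rho\le0.570$ or $B\le15$. Since $P<P_1\approx0.056$, for each such waveform there is a bias at which no stable $P$-periodic solution exists.

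The loss of bistability in Eq.~(\ref{eq:scalar}) under a prescribed symmetric forcing is known as a dynamic phase transition \cite{tom90,ber06}. Facts (i)--(iv) are versions of known properties of equations with concave $f'$ \cite{gas90,ber06,due23}, and we proved them only to be self-contained. Bounding a cost through admissible values of $p$ is the verification method of optimal control. What is particular here is the choice of $h$, which handles the requirement of stability at every bias. Optimal waveforms have been derived for entraining a spiking neuron, using phase reduction \cite{nov16,pyr20}, and impulsive inputs have been used to make an FHN oscillation contracting \cite{lee22}. We are not aware of an earlier lower bound on the cost of suppressing excitability that covers all waveforms at finite frequency.

In conclusion, Eqs.~(\ref{eq:RA}) and (\ref{eq:main}) give the least charge and the least amplitude that suppress the excitability of the noiseless FHN model, in the limit where the signal is fast compared with the recovery variable. In this limit the threshold $\rho_c$ can be lowered by a factor that approaches $\sqrt{3/8}$ when $\varepsilon\ll P\ll1$, and no waveform does better. As in Ref.~\cite{cub06}, the voltage keeps a forced oscillation of order one. We have not treated noise, nor found the optimum for periods comparable with the recovery time, where the error terms in Theorem 1 are no longer small.

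\end{document}
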